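# QueryShift: Learner Privacy in Stochastic Optimization via Secret Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that minimizes a loss from noisy gradients reveals its solution to anyone who sees the models it broadcasts. We determine how many queries are needed to prevent this at high accuracy, in every dimension $d$, for non-separable strongly convex losses with Lipschitz gradient and Hessian. The server needs error $\epsilon$, and an eavesdropper may come within distance $\delta$ of the solution with probability at most $1/L$. Earlier schemes multiply the number of queries by $L$. For $d\ge\log_2L$, we show that the optimal factor is $\Theta(1+\delta^4\epsilon^{-2}\log L)$ when $\delta$ is below a constant multiple of $\sqrt\epsilon$. It is $\Theta(L)$ when $\delta$ is above a larger multiple. The scheme descends a secretly shifted loss and estimates the shifted gradient without querying it. We also determine the cost of privacy under bandit feedback in fixed dimension.

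## I. Introduction

In federated learning [1], a server broadcasts models and receives noisy gradients. Even if the replies are protected, the broadcasts converge to the trained model and thereby disclose it. **Learner privacy** asks the server to choose its queries so that an observer cannot locate the solution.

This question was first studied for binary search [2]–[4], where Bayesian privacy at level $L$ multiplies the leading term of the query complexity by $L$. Xu, Xu and Yang [4] asked how to protect stochastic gradient methods. In [5], they treat exact gradients for one-dimensional and separable losses, and list non-separable losses and bandit feedback as open. Tang, Ho and Liu [6] consider noisy gradients, with no assumption on the Hessian, and report a factor $L$ up to logarithms. However, their original privacy definition cannot be satisfied [5], and their revised one restricts the eavesdropper. Here the eavesdropper is unrestricted and even knows the shape of the loss.

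Our starting point is the ModShift scheme of Kherani and Mitra [7], [8], which protects the *replies* in federated learning. It adds a designed shift to each update so that the eavesdropper's Fisher Information Matrix (FIM) is singular, and a small secret lets the server undo the shift. We apply this principle to the *queries*. The singularity condition tells us that the server should descend a translated loss. The new difficulty is that the required gradient lies at a secret point, which cannot be queried openly. Earlier schemes hide such a point among $L$ decoys. We show that it can often be reached by extrapolation at far lower cost.

Our contributions are as follows.

1. We give a shift scheme with a provable bound on the success probability of every eavesdropper.
2. We prove a matching converse for all adaptive, randomized schemes. Together these answer the question of [4] for the losses and parameter range of Section II, with constants independent of the dimension.
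3. In high dimension, we show that the price of privacy drops from order $L$ to at most order $\log L$ near $\delta=\sqrt\epsilon$. It is constant once $\delta^4\log L\le\epsilon^2$.
4. For the same losses, we answer the bandit question of [5] in every fixed dimension.

## II. System Model

The server (Bob) wants the minimizer $\theta\in[0,1]^d$ of an unknown loss $f$. Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** The loss belongs to the class $\mathcal F$ of twice differentiable functions on $\mathbb R^d$ that satisfy, for a known $\kappa\ge2$,
$$I\preceq\nabla^2f(x)\preceq\kappa I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\| .$$

Bob uses private randomness to choose $N$ adaptive queries $q_t\in\mathbb R^d$. He receives
$$y_t=\nabla f(q_t)+z_t,\qquad z_t\sim\mathcal N\!\left(0,\tfrac{\sigma^2}{d}I\right)\ \text{independent},$$
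and computes an estimate $\hat\theta$. The eavesdropper (Eve) knows his scheme and sees all queries. She sees neither the replies nor $\hat\theta$.

A scheme is **$\epsilon$-accurate** if $\mathbb P(\|\hat\theta-\theta\|\le\epsilon)\ge0.9$ for every $f\in\mathcal F$ with minimizer in $[0,1]^d$.

It is **$(\delta,L)$-private** if the following holds for every shape $g\in\mathcal F$ with minimizer $0$. When $f=g(\cdot-\theta)$ with $\theta$ uniform on $[0,1]^d$, every estimator $\tilde\theta$ of Eve, even one that depends on $g$, satisfies
$$\mathbb P(\|\tilde\theta-\theta\|\le\delta)\le1/L .$$
This is the Bayesian criterion of [5], imposed for all priors with a uniform minimizer and an independent shape. It implies the minimax criterion of [5].

Let $N(\epsilon,\delta,L)$ be the least number of queries of a scheme with both properties. For $L\ge2$, put
$$k=\min\{d,\lfloor\log_2L\rfloor\},\qquad r=\delta L^{1/k},\qquad \rho=r/\sqrt\epsilon .$$
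Note that $L^{1/k}\ge2$ always, and that $L^{1/k}<4$ when $k=\lfloor\log_2L\rfloor$.

**Assumption 2.** We have $\sigma\ge1$, $\epsilon\le\delta$, $kr\le1/420$ and $\epsilon\le c_0(\kappa d)^{-7}$, where $c_0$ is a small absolute constant.

Some bound on $r$ is necessary, since otherwise a blind guess succeeds too often.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$c\,\Pi(c\rho)\ \le\ \frac{\epsilon^2}{\sigma^2}\,N(\epsilon,\delta,L)\ \le\ C\,\Pi(C\rho),\qquad \Pi(\rho)=\min\big\{L,\ 1+k\min(\rho,1)^4+\rho^k\big\}.$$

Without privacy the complexity is $\Theta(\sigma^2/\epsilon^2)$, so $\Pi$ is the price of privacy. The theorem has the following special cases.

| Regime | Order of the price |
|---|---|
| $d\ge\log_2L$ and $\delta\le c\sqrt\epsilon$ | $1+\delta^4\epsilon^{-2}\log L$ |
| any $d$ and $\delta\ge C\sqrt\epsilon$ | $L$ |
| fixed $d$, with constants depending on $d$ | $\min\{L,\ 1+L(\delta/\sqrt\epsilon)^d\}$ |

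## III. Proposed Scheme: QueryShift

Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$. The scheme has three public ingredients, which are designed in Section IV:

- a finite set of shifts $\mathcal S\subset\mathbb R^k$;
- a finite set of anchors $\mathcal A\subset\mathbb R^k$;
- a radius $s\le\sqrt\epsilon$ such that every shift is within distance $s$ of an anchor.

Bob draws a secret shift $S$ and descends $F=f(\cdot-S)$. He hides the anchor of $S$ by replicating his queries, as in [2]. He handles the remainder of $S$ by extrapolation. Set
$$h=\sqrt\epsilon,\quad \nu=\epsilon^{5/6},\quad \ell=\frac\epsilon s,\quad T=\Big\lceil\kappa\ln\frac1\epsilon\Big\rceil,\quad m=\Big\lceil\frac{5\sigma^2}{\nu^2}\Big\rceil,\quad M=\Big\lceil\Big(2+\frac{ks^4}{\epsilon^2}\Big)\frac{\sigma^2}{\epsilon^2}\Big\rceil .$$

**Algorithm 1.** All loops over $\mathcal A$ use a fixed public order.

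1. Draw $S$ uniformly from $\mathcal S$. Write $S=A+B$ with $A\in\mathcal A$ and $\|B\|\le s$. Set $w(0)=0$.
2. For $n=0,\dots,T$:
   - For every $a\in\mathcal A$, query $w(n)-a$ and $w(n)-a+he_i$ for $i=1,\dots,d$, each $m$ times.
   - Average the replies for $a=A$ to obtain $\bar y_0,\bar y_1,\dots,\bar y_d$.
   - Let $\hat H_n$ have columns $(\bar y_i-\bar y_0)/h$, and set $\hat g_n=\bar y_0-\hat H_nB$.
   - If $n<T$, set $w(n+1)=w(n)-(\hat g_n+\zeta_n)/\kappa$. Here $\zeta_n$ is fresh centered Gaussian noise that raises the covariance of $\hat g_n$ to exactly $\nu^2I$.
3. For $j=1,\dots,M$, draw $u_j$ uniformly from the unit sphere of $\mathbb R^k$. For every $a\in\mathcal A$, query $w(T)-a$ and $w(T)-a\pm\ell u_j$. From the replies $y_j^0,y_j^\pm$ for $a=A$, form
$$G=\frac1M\sum_{j=1}^M\Big(y_j^0-k\langle u_j,B\rangle\frac{y_j^+-y_j^-}{2\ell}\Big).$$
   If $s=0$, omit the $\pm$ queries and the second term.
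4. Output $\hat\theta=w(T)-S-\hat H_T^{-1}G$, or $0$ if $\hat H_T$ is singular.

Step 3 adapts the spherical estimator of [9], and Step 4 is a standard one-step Newton correction. The queries are a fixed function of the iterates $w(n)$ and the independent directions $u_j$. Hence only the iterates can inform Eve.

## IV. Shift Design

We first explain the choice of $F$. Fix $g$ and consider a general update
$$w(n+1)=w(n)-\kappa^{-1}\big(\mu(w(n);\theta,S)+\nu Z_n\big),\qquad Z_n\sim\mathcal N(0,I).\tag{1}$$
Assume that $\mu$ is continuously differentiable in $(\theta,S)\in\mathbb R^d\times\mathbb R^k$, and that $\mu(w;\theta,0)=\nabla g(w-\theta)$ is the ordinary gradient.

**Lemma 1.** *Eve's FIM for $(\theta,S)$ from one step of (1) annihilates every direction $(v,-v)$ with $v\in\mathbb R^k$, at all $w,\theta,S$, if and only if $\mu(w;\theta,S)=\nabla g(w-\theta-S)$.*

*Proof.* For a Gaussian mean the FIM is $\nu^{-2}(D\mu)^\top D\mu$, where $D\mu$ is the Jacobian in $(\theta,S)$. It annihilates $(v,-v)$ exactly when $D\mu$ does. This holds everywhere exactly when $\mu$ is constant along the lines $(\theta+tv,S-tv)$. Equivalently, $\mu(w;\theta,S)=\mu(w;\theta+S,0)$. ∎

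This is the counterpart of the singularity condition in [7]. It requires the update to be $\nabla F(w)$. Algorithm 1 meets the requirement up to a bias that is much smaller than its noise.

**Lemma 2.** *Step 2 is well defined, and its iterates satisfy*
$$w(n+1)=w(n)-\kappa^{-1}\big(\nabla F(w(n))+b_n+\nu Z_n\big).\tag{2}$$
*Here $Z_n$ is standard Gaussian and independent of the past. The bias $b_n$ is a function of $(f,S,w(n))$, and $\|b_n\|\le\sqrt d\,\epsilon$.*

*Proof.* Condition on the past and put $x=w(n)-A$, so that $\nabla F(w(n))=\nabla f(x-B)$. By Assumption 1, each column of $\mathbb E\hat H_n-\nabla^2f(x)$ has norm at most $h/2$. Thus
$$\|\mathbb E\hat H_n-\nabla^2f(x)\|\le\sqrt d\,h/2.\tag{3}$$
Taylor's theorem gives
$$\|\mathbb E\hat g_n-\nabla f(x-B)\|\le\tfrac12\|B\|^2+\tfrac12\sqrt d\,h\|B\|\le\sqrt d\,\epsilon .$$
The vector $\hat g_n$ is Gaussian with covariance
$$\frac{\sigma^2}{dm}\Big[\Big(1+\sum_i\frac{B_i}h\Big)^2+\frac{\|B\|^2}{h^2}\Big]I\preceq\frac{5\sigma^2}mI\preceq\nu^2I .$$
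So $\zeta_n$ exists, and the total noise has a law that does not depend on $S$. ∎

A singular FIM does not by itself bound Eve's success probability. For that, the shifts must be well separated. A maximal $3\delta$-separated subset of the ball of radius $21r$ in $\mathbb R^k$ has at least $(7r/\delta)^k\ge7L$ points, by comparing volumes. Let $\mathcal S$ consist of $\lceil6L\rceil$ of them.

**Proposition 1.** *With this $\mathcal S$, Algorithm 1 is $(\delta,L)$-private for every admissible $(\mathcal A,s)$.*

*Proof.* Fix $g$ and Eve's estimator, and let $E$ be the event that she succeeds. Let $\mathbb P$ be the true joint law. Let $\mathbb Q$ be the law obtained by deleting $b_n$ from (2).

Under $\mathbb Q$, the law of Eve's view depends on $(\theta,S)$ only through $\xi=\theta+S$. Call this law $\mathbb Q_\xi$. The point $\xi$ lies in a box $U$ of volume $(1+42r)^k\le e^{0.1}$. Hence
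$$\mathbb Q(E)\le\frac1{|\mathcal S|}\int_U\sum_{S'\in\mathcal S}\mathbb Q_\xi\big(\|\tilde\theta-\xi+S'\|\le\delta\big)\,d\xi\le\frac{e^{0.1}}{6L}\le\frac1{5L},$$
because the events in the sum are disjoint.

We pass to $\mathbb P$ by the change of measure used for Rényi privacy [10]. Let $\alpha=\ln(5L)>1$. Given the past, the likelihood ratio of step $n$ has $\alpha$-th moment $\exp\big(\alpha(\alpha-1)\|b_n\|^2/(2\nu^2)\big)$ under $\mathbb Q$. Also $\|b_n\|^2/\nu^2\le d\epsilon^{1/3}$. Iterating over the steps and applying Hölder's inequality gives
$$\mathbb P(E)\le\mathbb Q(E)^{1-1/\alpha}\exp\big(\alpha Td\epsilon^{1/3}/2\big).$$
Since $L=(r/\delta)^k\le\epsilon^{-d}$, Assumption 2 yields
$$\alpha Td\epsilon^{1/3}\le C\kappa d^2\epsilon^{1/3}\ln^2(1/\epsilon)\le C\epsilon^{1/21}\ln^2(1/\epsilon)\le1 .$$
Therefore $\mathbb P(E)\le e^{3/2}/(5L)<1/L$. ∎

We use three choices of anchors. The next section shows that their cost is governed by
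$$K=|\mathcal A|\,(2+ks^4/\epsilon^2).$$

**Extrapolation scheme** (for $21\rho\le1$). Take $\mathcal A=\{0\}$ and $s=21r$. Then $K=2+k(21\rho)^4$.

**Mixed scheme** (for $21\rho>1$). Take $s=\sqrt\epsilon$, and let $\mathcal A$ be a maximal $s$-separated subset of $\mathcal S$. Comparing volumes gives $|\mathcal A|\le(1+42\rho)^k\le(63\rho)^k$. Since $2+k\le3^k$, we have $K\le(189\rho)^k$.

**Replication scheme.** Take $\mathcal A=\mathcal S$ and $s=0$. Then $K\le14L$.

The cheapest available scheme therefore satisfies
$$K\le14\,\Pi(189\rho).\tag{4}$$

## V. Convergence

The public iterates settle near the wrong model $\theta+S$. We now show that Bob's private correction recovers $\theta$.

**Proposition 2.** *Algorithm 1 makes at most $CK\sigma^2/\epsilon^2$ queries, and $\|\hat\theta-\theta\|\le42\epsilon$ with probability at least $0.97$.*

*Proof.* The number of queries is at most $|\mathcal A|\,[(T+1)(d+1)m+3M]$. By Assumption 2,
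$$(T+1)(d+1)m\le C\kappa d\,\sigma^2\epsilon^{-5/3}\ln(1/\epsilon)\le C\sigma^2/\epsilon^2 ,$$
which proves the first claim. For the second, we bound three errors in root mean square (RMS). Put $x=w(T)-A$.

*The iterate.* The map $w\mapsto w-\nabla F(w)/\kappa$ is a contraction with factor $1-1/\kappa$ and fixed point $\theta+S$. Also $\|\theta+S\|\le2\sqrt d$. By (2), the error $\Delta=w(T)-\theta-S$ has RMS at most
$$2\sqrt d\,e^{-T/\kappa}+\sqrt d\,\epsilon+\sqrt d\,\nu\le3\sqrt d\,\epsilon^{5/6}.$$

*The Hessian.* The noise in $\hat H_T$ has mean squared Frobenius norm $2d\sigma^2/(mh^2)\le d\epsilon^{2/3}$. Moreover, $\|\nabla^2f(x)-\nabla^2F(w(T))\|\le\|B\|\le h$. Together with (3), this shows that $\hat H_T-\nabla^2F(w(T))$ has RMS at most $3\sqrt d\,\epsilon^{1/3}$.

*The gradient.* Condition on $S$ and $w(T)$. Let $u$ be uniform on the unit sphere of $\mathbb R^k$, and let $u'$ be uniform in its unit ball. The divergence theorem gives
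$$\frac k\ell\,\mathbb E\big[\langle u,B\rangle\nabla f(x+\ell u)\big]=\mathbb E\big[\nabla^2f(x+\ell u')\big]B .$$
By the symmetry of $u$, it follows that
$$\|\mathbb EG-\nabla f(x-B)\|\le s^2/2+\ell s\le3\epsilon/2 .$$
Since $\mathbb E\langle u,B\rangle^2\le s^2/k$ and $ks^2\kappa^2\le1\le\sigma^2$, the total variance of $G$ is at most
$$\frac1M\Big[\sigma^2+ks^2\Big(\kappa^2+\frac{\sigma^2}{2\ell^2}\Big)\Big]\le\frac{\sigma^2}M\Big(2+\frac{ks^4}{\epsilon^2}\Big)\le\epsilon^2 .$$
When $s=0$, the terms containing $B$ are absent. In either case, $G-\nabla F(w(T))$ has RMS at most $2\epsilon$.

By Markov's inequality, with probability at least $0.97$ each of the three errors is at most ten times its bound. On this event $\|\hat H_T^{-1}\|\le2$. Evaluating the derivatives of $F$ at $w(T)$, we have
$$\hat H_T(\hat\theta-\theta)=(\hat H_T-\nabla^2F)\Delta+(\nabla^2F\,\Delta-\nabla F)+(\nabla F-G).$$
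The middle term has norm at most $\|\Delta\|^2/2$, because $\nabla F(\theta+S)=0$. So the right side has norm at most $900d\epsilon^{7/6}+450d\epsilon^{5/3}+20\epsilon\le21\epsilon$. ∎

Run the scheme with $\epsilon/42$ in place of $\epsilon$, which preserves Assumption 2. Propositions 1 and 2 and inequality (4) then give the upper bound of Theorem 1.

## VI. Converse Results

Fix an $\epsilon$-accurate, $(\delta,L)$-private scheme with $N$ queries, and put $p=N\epsilon^2/\sigma^2$. We show that accuracy forces the minimizer into an ellipsoid determined by nearby queries. Eve can then search that ellipsoid.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ with the following property. For every $R$ with $C_1\sqrt\epsilon\le R\le10^{-3}$, there exist a random loss, a random point $\theta_0$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1/2$ such that:*

*(a) Every estimator of Eve satisfies $\mathbb P(\mathcal E,\ \|\tilde\theta-\theta\|\le\delta)\le2/L$.*

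*(b) On $\mathcal E$ we have $\|\theta-\theta_0\|\le10^3\epsilon$. Moreover, with $\mathcal I=\{t:\|q_t-\theta_0\|\le R\}$, every $u\in\mathbb R^d$ satisfies*
$$c_1\le\frac pN\sum_{t\in\mathcal I}\big(1+\langle u,q_t-\theta_0\rangle\big)^2+\Big(\frac{\epsilon^2}{R^2}+\frac{pR^2}d\Big)\|u\|^2 .\tag{5}$$

*Proof.* **The random loss.** Let $\chi(x)\in[0,1]$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. For a vector $v$ and a symmetric matrix $W$, define
$$\phi_{v,W}(x)=\chi(x/R)\big(\langle v,x\rangle+\tfrac12x^\top Wx\big),\qquad f(\theta_0+x)=\tfrac34\|x\|^2+\phi_{v,W}(x).$$
The derivatives of $\chi$ up to order three are bounded, as multilinear forms, independently of $d$. By the Leibniz rule, there is an absolute constant $C_0\ge1$ such that
$$\max\big\{\|\nabla^2\phi_{v,W}\|,\ R\|\nabla^3\phi_{v,W}\|\big\}\le C_0\big(\|v\|/R+\|W\|\big).\tag{6}$$

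Put $C_1^2=2000C_0$ and $\omega=R/(400C_0)$. Draw independently:

- $\theta_0$ uniform on $[10^3\epsilon,\,1-10^3\epsilon]^d$;
- $v\sim\mathcal N(0,10^4\epsilon^2I/d)$;
- $W=\omega(\Xi+\Xi^\top)/(2\sqrt d)$, where $\Xi$ has independent standard Gaussian entries.

Let $\mathcal G$ be the event that $\|v\|\le10^3\epsilon$ and $\|W\|\le200\omega$. The standard bound $\mathbb E\|\Xi\|\le2\sqrt d$ [11, Section 7.3] and Markov's inequality give $\mathbb P(\mathcal G)\ge0.98$. The replies are defined outside $\mathcal G$ as well, so we can run the scheme on every draw.

On $\mathcal G$, the right side of (6) is at most $R$, so $f\in\mathcal F$. The point $x^*=-(\tfrac32I+W)^{-1}v$ has norm at most $10^3\epsilon<R/2$. It is therefore a stationary point, and $\theta=\theta_0+x^*\in[0,1]^d$.

Given $(v,W)$ in $\mathcal G$, the shape of $f$ is fixed and $\theta$ is uniform on a subcube of $[0,1]^d$ of volume at least $1/2$. Privacy thus gives (a) for every $\mathcal E\subseteq\mathcal G$.

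**Accuracy forces a small posterior variance.** Set $\hat v=-\tfrac32(\hat\theta-\theta_0)$. On $\mathcal G$ we have $v=-\tfrac32x^*-Wx^*$ and $\|Wx^*\|\le\epsilon/2$. Accuracy therefore implies
$$\mathbb P(\|\hat v-v\|\le2\epsilon)\ge0.98\cdot0.9\ge0.88 .\tag{7}$$

Condition on $\theta_0$, Bob's randomness and all replies, and write $x_t=q_t-\theta_0$. Each query is determined by earlier replies, and each reply is affine in $(v,W)$ with Gaussian noise. So the posterior of $(v,W)$ is Gaussian, with precision form
$$\Lambda(v',W')=\frac{d\|v'\|^2}{10^4\epsilon^2}+\frac{d\|W'\|_F^2}{\omega^2}+\frac d{\sigma^2}\sum_{t\in\mathcal I}\|\nabla\phi_{v',W'}(x_t)\|^2 .$$

Let $\Sigma$ be the posterior covariance of $v$. A Gaussian vector $X$ with covariance $\Sigma$ and any mean satisfies, for $\gamma>0$,
$$\mathbb P(\|X\|^2\le\gamma)\le e\,\mathbb Ee^{-\|X\|^2/\gamma}\le e\det(I+2\Sigma/\gamma)^{-1/2}\le e\,(1+2\operatorname{tr}\Sigma/\gamma)^{-1/2}.$$
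For $\gamma=4\epsilon^2$, this is below $0.1$ whenever $\operatorname{tr}\Sigma>5000\epsilon^2$. By (7), the event $\mathcal E=\mathcal G\cap\{\operatorname{tr}\Sigma\le5000\epsilon^2\}$ has probability at least $0.88-0.1-0.02>1/2$.

**A small variance forces (5).** Fix an outcome in $\mathcal E$ and a vector $u$. Let $D_i=(e_i,\ e_iu^\top+ue_i^\top)$. The Cauchy–Schwarz inequality gives $\Sigma_{ii}\ge1/\Lambda(D_i)$. Applying it once more,
$$\sum_{i=1}^d\Lambda(D_i)\ge\frac{d^2}{\operatorname{tr}\Sigma}\ge\frac{d^2}{5000\epsilon^2}.\tag{8}$$
We have $\phi_{D_i}(x)=\chi(x/R)\langle e_i,x\rangle(1+\langle u,x\rangle)$. Differentiating gives, for $\|x\|\le R$,
$$\sum_{i=1}^d\|\nabla\phi_{D_i}(x)\|^2\le C\big[d(1+\langle u,x\rangle)^2+R^2\|u\|^2\big].$$
Also $\|e_iu^\top+ue_i^\top\|_F\le2\|u\|$. Substitute these bounds into (8), multiply by $\epsilon^2/d^2$, and use $\epsilon^2/\sigma^2=p/N$:
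$$\frac1{5000}\le\frac1{10^4}+\frac{4\epsilon^2\|u\|^2}{\omega^2}+\frac{Cp}N\sum_{t\in\mathcal I}(1+\langle u,x_t\rangle)^2+\frac{CpR^2}d\|u\|^2 .$$
Since $\omega$ is a constant multiple of $R$, this proves (5). ∎

We now give two attacks. Both start from a randomly sampled query, a device taken from [3], [6]. The second also uses the geometry of the surrounding queries.

**Proposition 3.** *The scheme satisfies $p\ge c$, and*
$$p\ge c\min\{L,(c\rho)^k\},\qquad p\ge ck\min(\rho,1)^4 .$$

*Proof.* Taking $u=0$ in (5) shows that $|\mathcal I|/N\ge c_1/p$ on $\mathcal E$. In particular, $p\ge c_1$.

Eve picks $\tau$ uniformly from $\{1,\dots,N\}$. Suppose she can then form a list of at most $V$ points, one of which is within $\delta$ of $\theta$ whenever $\mathcal E$ holds and $\tau\in\mathcal I$. She outputs a uniformly random member of the list. Lemma 3(a) gives $c_1/(2pV)\le2/L$, that is,
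$$p\ge\frac{c_1L}{4V}.\tag{9}$$

**Ball attack.** Take $R=C_1\sqrt\epsilon$. If $\mathcal E$ holds and $\tau\in\mathcal I$, then $\|\theta-q_\tau\|\le2R$. Eve lists a $\delta$-net of this ball. She can take $V=1$ if $\delta\ge2R$, and $V=(6R/\delta)^d$ otherwise.

If $k=d$, then (9) gives $p\ge c\min\{L,(\rho/(6C_1))^k\}$. If $k<d$, then $\delta\ge r/4$. In that case either $\rho\ge8C_1$, so that $V=1$ and $p\ge cL$, or else $(\rho/(8C_1))^k\le1\le p/c_1$. This proves the first displayed bound.

**Ellipsoid attack.** If $k\rho^4\le1$, the second displayed bound follows from $p\ge c_1$. So assume $k\rho^4>1$. Define
$$C_2=1+c_1^{-1/2},\qquad c_2=\min\Big\{\frac1{C_1},\frac1{32C_2}\Big\},\qquad \beta=c_2\min(r,\sqrt\epsilon),\qquad R=\frac\epsilon\beta .$$
Then $C_1\sqrt\epsilon\le R\le d^{1/4}\sqrt\epsilon/c_2\le10^{-3}$, so Lemma 3 applies. If $5pR^2>k\beta^2$, then
$$p>\frac{k\beta^4}{5\epsilon^2}=\frac{c_2^4}5\,k\min(\rho,1)^4,$$
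as required. It remains to treat the case $5pR^2\le k\beta^2$.

Eve computes $\Gamma=\Gamma_0+\beta^2I$, where
$$\Gamma_0=\frac pN\sum_{t:\,\|q_t-q_\tau\|\le2R}(q_t-q_\tau)(q_t-q_\tau)^\top+\frac{pR^2}dI .$$
We have $\operatorname{tr}\Gamma_0\le5pR^2\le k\beta^2$. Hence the eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ of $\Gamma$ satisfy
$$\frac1k\sum_{j\le k}\gamma_j\le2\beta^2,\qquad \gamma_j\le2\beta^2\quad(j>k).\tag{10}$$

Suppose that $\mathcal E$ holds and $\tau\in\mathcal I$. Then Eve's sum includes every $t\in\mathcal I$. Put $x=\theta_0-q_\tau$. If $x\ne0$, apply (5) with $u=\Gamma^{-1}x/(x^\top\Gamma^{-1}x)$. Because $\langle u,x\rangle=1$, we have $1+\langle u,q_t-\theta_0\rangle=\langle u,q_t-q_\tau\rangle$. Therefore
$$c_1\le u^\top\Gamma u=\frac1{x^\top\Gamma^{-1}x}.$$
Also $\|\Gamma^{-1/2}(\theta-\theta_0)\|\le10^3\epsilon/\beta=10^3R\le1$. Whether or not $x=0$, we conclude that
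$$\|\Gamma^{-1/2}(\theta-q_\tau)\|\le C_2 .$$

We now cover this ellipsoid. If $k<d$, then (10) shows that the component of $\theta-q_\tau$ outside the top $k$ eigendirections has norm at most $\sqrt2\,C_2\beta\le\sqrt2\,r/32\le\delta/2$. For any $k$, it therefore suffices to list a maximal $\delta/2$-separated subset of the $k$-dimensional ellipsoid along those directions.

The $k$-dimensional balls of radius $\delta/4$ around the listed points have disjoint interiors. They lie in an ellipsoid with squared semi-axes $2(C_2^2\gamma_j+\delta^2/16)$. Comparing volumes, and using (10) with the inequality of arithmetic and geometric means, the list has size at most
$$\prod_{j\le k}\Big(2+\frac{32C_2^2\gamma_j}{\delta^2}\Big)^{1/2}\le\Big(2+\frac{L^{2/k}}{16}\Big)^{k/2}\le\Big(\frac34\Big)^kL .$$
The last step uses $L^{2/k}\ge4$. Now (9) gives $p\ge(c_1/4)(4/3)^k\ge ck$, which completes the proof. ∎

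Averaging the three bounds of Proposition 3 gives the lower bound of Theorem 1.

## VII. Bandit Feedback

Suppose now that each reply is $f(q_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. In fixed dimension, the non-private complexity has order $\sigma^2/\epsilon^3$ [12]. In this section, constants may depend on $d$ and $\kappa$.

**Proposition 4.** *Under Assumptions 1 and 2, with $\epsilon$ sufficiently small in terms of $d$ and $\kappa$, the private query complexity under bandit feedback is*
$$\Theta\Big(\frac{\sigma^2}{\epsilon^3}\,\min\big\{L,\ 1+L(\delta/\sqrt\epsilon)^d\big\}\Big).$$

*Proof.* For the upper bound, replace each gradient query $q$ in Algorithm 1 by the $2d$ value queries $q\pm he_i$, and take central differences. The result is $\nabla f(q)$, plus a deterministic bias of norm at most $\sqrt d\,\epsilon/6$, plus $\mathcal N(0,\sigma^2I/(2\epsilon))$ noise. This is the earlier oracle with $d\sigma^2/(2\epsilon)$ in place of $\sigma^2$, apart from the bias.

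Since $\|B\|\le s\le h$ and $\ell=\epsilon/s$, the bias has the following effects:

- It adds $O(\epsilon)$ to $b_n$ and to $\mathbb EG$.
- It adds $O(h)$ to $\mathbb E\hat H_n$ and to each difference quotient in $G$.

Thus Lemma 2 and the estimates of Proposition 2 hold with larger constants. The requirement $\alpha T\sup_n\|b_n\|^2/\nu^2\le1$ in the proof of Proposition 1 still holds for small $\epsilon$. Rescaling $\epsilon$ by a constant and using (4) gives the upper bound.

For the lower bound, use the construction of Lemma 3 with $R=C_1\sqrt\epsilon$. The only change is the last term of $\Lambda$, which becomes $\sigma^{-2}\sum_{t\in\mathcal I}\phi_{v',W'}(x_t)^2$. For $u=0$ we have $\sum_i\phi_{D_i}(x)^2\le R^2$, so (8) gives $|\mathcal I|\ge cd^2\sigma^2/\epsilon^3$ on $\mathcal E$. This is a lower bound on $N$. The ball attack multiplies it by $cL\min\{1,(\delta/(6R))^d\}$, and the larger of the two bounds has the stated order. ∎

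## VIII. Conclusions

We determined the query complexity of learner-private optimization with noisy gradients for smooth, strongly convex, non-separable losses. A singular FIM dictates descent on a translated loss, and the price of privacy is the cost of estimating its gradient without revealing the translation. In high dimension, extrapolation makes this price at most logarithmic in $L$ when $\delta$ is below a constant multiple of $\sqrt\epsilon$. Above a larger multiple, replication is optimal.

The theorem locates this transition only up to a constant factor in $\delta$. It assumes Gaussian noise, a shape independent of the minimizer, and accuracy polynomially small in $\kappa d$. Lower accuracy, and the dependence on dimension under bandit feedback, are not settled here.
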